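# Row Reduction Algorithm for the Entire Sequence of Maximum Degree of Minors

Claude

*Autonomous unpublished manuscript*

**Abstract** Murota and Sato showed that the maximum degrees of minors of all orders of an $m\times n$ Laurent polynomial matrix of rank $r\ge1$ can be computed in $O(dnr(n+dmr))$ time. Here $d\ge1$ bounds the range of the exponents, and field operations have unit cost. We prove this with a simpler algorithm, which runs in $O(d^2mnr)$ time over any field. Its correctness follows from one Schur complement, and its running time from counting how often a row can change. A variant recovers the tight matrix, optimal minors and optimal matchings of combinatorial relaxation within the original time bound.

**Keywords** Degree of minor · Row reduction · Smith–McMillan form at infinity

## 1 Introduction

Let $\delta_k(A)$ be the maximum degree of a minor of order $k$ in a rational matrix $A(x)$ of rank $r$. The sequence $\delta_1(A),\dots,\delta_r(A)$ determines the Smith–McMillan form at infinity and, for a pencil, the nilpotent blocks of the Kronecker form. Murota–Sato [6, Theorem 4] (see also Sato [8]) showed that, for a Laurent polynomial matrix, the sequence can be computed in $O(dnr(n+dmr))$ time. Their proof uses linear programming duality, shortest paths with reweighting, Murota's tightness criterion, two theorems on valuated bimatroids, and fast polynomial multiplication.

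We obtain their theorem without these tools, by replacing their algorithm. The new bound $O(d^2mnr)$ is smaller by a factor of at least $r$. After scaling the matrix to a polynomial in $x^{-1}$, we repeat three steps:

**Step 1:** Bring the constant term to echelon form, always subtracting a shorter row from a longer one.
**Step 2:** Record the rank of the constant term.
**Step 3:** Multiply the rows with zero constant term by $x$.

Alternating elimination with shifts is classical. It appears in Silverman [9], in Van Dooren–Dewilde–Vandewalle [10] (see also Noferini–Van Dooren [7]) and, in a particularly simple form for nonsingular matrices, in Wilkening–Yu [11, Algorithm 1]. This is the closest earlier approach. The idea of modifying the longer row to force termination comes from the EG-eliminations of Abramov [1]. The use of pivots and the way of counting follow Mulders–Storjohann [5], who obtain the bound $O(d^2mnr)$ for the weak Popov form. Other routes to the entire sequence use ranks of block Toeplitz matrices (Moriyama–Murota [4]) or, for noncommutative symbolic matrices, a duality theorem (Hirai–Iwamasa–Oki–Soma [3]). We do not compete with methods based on fast matrix multiplication, such as those of Gupta–Sarkar–Storjohann–Valeriote [2] for nonsingular matrices.

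The simplification is that we do not maintain an equivalence with the input. The classical scheme, as in [11], constructs such an equivalence. It therefore freezes each accepted row or column and records its exponent. It also needs a separate bound on the number of rounds, and for singular input a stopping rule, since a dependent row may never vanish. We observe that a shift changes the unreported part of the sequence in a way that does not depend on earlier rounds (Lemma 1). Nothing has to be frozen, so the rule of [1,5] may be applied to all rows. A single count then gives both termination and the running time, whatever the shape and rank of the matrix.

Section 2 fixes notation. Section 3 presents the algorithm and proves it correct, and Section 4 gives an example. Section 5.1 completes the proof of the main theorem (Theorem 2). Section 5.2, which that proof does not use, recovers the additional outputs of [6]. Section 6 concludes.

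## 2 Preliminaries

### 2.1 Rational Matrices and Maximum Degree of Minors

Let $F$ be any field. For polynomials $p,q$ over $F$, put $\deg(p/q)=\deg p-\deg q$, with $\deg0=-\infty$. For a matrix $A$ over $F(x)$, write $A[I,J]$ for the submatrix on rows $I$ and columns $J$, and put

$$\delta_l(A)=\max\{\deg\det A[I,J] : |I|=|J|=l\}.$$

Thus $\delta_0(A)=0$, and $\delta_l(A)=-\infty$ for $l>\operatorname{rank}A$. We work with the differences

$$t_l(A)=\delta_l(A)-\delta_{l-1}(A)\qquad(1\le l\le\operatorname{rank}A).$$

### 2.2 Proper Matrices

A matrix $B$ is *proper* if its entries have degree at most $0$. Its value at $x=\infty$ is then denoted by $B^*$. A square matrix is *biproper* if it is proper and has a proper inverse. We need three standard facts.

**Proposition 1**

(a) *If $U$ and $V$ are biproper, then $\delta_l(UAV)=\delta_l(A)$ for all $l$.*

(b) *If $S$ is proper, then $\delta_{l+1}(S)\le\delta_l(S)$ for all $l$.*

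(c) *If $P$ is square and proper and $P^*$ is nonsingular, then $P$ is biproper.*

*Proof* For (a), the Cauchy–Binet formula shows that a proper factor cannot increase $\delta_l$. Apply this to $U,V$ and to their inverses. For (b), expand a minor along a row. For (c), use $\deg\det P=0$ and Cramer's rule. □

## 3 Row Reduction Algorithm

Let $A(x)$ be a nonzero $m\times n$ Laurent polynomial matrix of rank $r$, with largest exponent $d_{\max}$ and smallest exponent $d_{\min}$. The rank is not given in advance. The algorithm keeps one matrix $B$, whose rows $b_1,\dots,b_m$ are polynomials in $x^{-1}$. It changes $B$ by two operations, both of which preserve the rank.

### 3.1 Elimination

The *length* of a nonzero row is its degree as a polynomial in $x^{-1}$. The *pivot* of $b_i$ is the least $j$ with $B^*_{ij}\ne0$. A row with zero constant term has no pivot.

If two rows $b_i,b_h$ with $i\ne h$ have the same pivot $j$, an *elimination* is the update

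$$b_i:=b_i-(B^*_{ij}/B^*_{hj})\,b_h.\tag{1}$$

The pivot of $b_i$ moves to the right or disappears. By Proposition 1(a), no $\delta_l(B)$ changes.

### 3.2 Shift

To *shift* a row without a pivot is to multiply it by $x$. If the row is nonzero, its length drops by one.

**Lemma 1** *Let $B$ be a proper matrix of rank $r$. Suppose that $B^*$ has exactly $\rho$ nonzero rows and that they are linearly independent. Let $B'$ be obtained by multiplying the other rows of $B$ by $x$. Then*

$$t_l(B)=0\quad(1\le l\le\rho),\qquad t_l(B')=t_l(B)+1\quad(\rho<l\le r).$$

*Proof* Permute rows and columns so that

$$B=\begin{pmatrix}P&Q\\X&Y\end{pmatrix},\qquad B'=\begin{pmatrix}P&Q\\xX&xY\end{pmatrix},$$

where $P^*$ is nonsingular of order $\rho$. By Proposition 1(c), $P$ is biproper. Hence $S=Y-XP^{-1}Q$ is proper, and the outer factors in

$$\begin{pmatrix}P^{-1}&O\\-XP^{-1}&I\end{pmatrix}B\begin{pmatrix}I&-P^{-1}Q\\O&I\end{pmatrix}=\begin{pmatrix}I&O\\O&S\end{pmatrix}$$

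are biproper. Up to sign, the nonzero minors of order $l$ on the right are the nonzero minors of $S$ of orders $\max(0,l-\rho),\dots,l$. Proposition 1(a) and (b) give

$$\delta_l(B)=0\quad(l\le\rho),\qquad \delta_l(B)=\delta_{l-\rho}(S)\quad(l\ge\rho).$$

The matrix $B'$ is also proper, and the same computation applies to it with $xS$ in place of $S$. Hence $\delta_l(B')=\delta_l(B)+l-\rho$ for $\rho\le l\le r$. Taking differences proves the lemma. □

### 3.3 Algorithm Description

**Algorithm for Computing** $\{\delta_l(A)\}_{l=1}^r$

**Step 0 (Initialization):** Set $B:=x^{-d_{\max}}A$, $t:=d_{\max}$, $k:=0$ and $\delta_0:=0$.

**Step 1 (Elimination):** While two rows have the same pivot, apply (1) with $b_i$ the longer of the two. Break ties arbitrarily.

**Step 2 (Output):** Let $\rho$ be the number of rows with a pivot. Output $\delta_l:=\delta_{l-1}+t$ for $l=k+1,\dots,\rho$. Set $k:=\rho$.

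**Step 3 (Shift):** If every row without a pivot is zero, output $k$ as the rank and halt. Otherwise shift all nonzero rows without a pivot, set $t:=t-1$, and go to Step 1.

Call a column *occupied* if it is the pivot of some row. Throughout the run,

$$\text{an occupied column stays occupied, and at most $r$ columns are occupied.}\tag{2}$$

Indeed, (1) leaves $b_h$ unchanged, and shifts affect only rows without a pivot. Rows with distinct pivots have linearly independent constant terms, so their number is at most $\operatorname{rank}B^*\le\operatorname{rank}B=r$.

**Theorem 1** *Every value $\delta_l$ output by the algorithm equals $\delta_l(A)$. When the algorithm halts, $k=r$.*

*Proof* We show that the algorithm maintains

$$t_l(A)=t_l(B)+t\qquad(k<l\le r).\tag{3}$$

This holds after Step 0, and Step 1 does not change $t_l(B)$. After Step 1 the pivots are distinct, so Lemma 1 applies, and $k\le\rho\le r$ by (2).

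For $k<l\le\rho$, the lemma gives $t_l(B)=0$. Thus $t_l(A)=t$, and the outputs are correct. For $l>\rho$, Step 3 raises $t_l(B)$ by one and lowers $t$ by one, which preserves (3).

On halting, $B$ has exactly $k$ nonzero rows, and their constant terms are independent. Hence $r=k$. □

## 4 Example

*Example 1* Write $z=x^{-1}$ and take

$$A=\begin{pmatrix}x+1&x\\x&x-1\\1&1\end{pmatrix},\qquad B=zA=\begin{pmatrix}1+z&1\\1&1-z\\z&z\end{pmatrix}.$$

One run of the algorithm is as follows.

| $t$ | Eliminations | $b_1,b_2,b_3$ after Step 1 | Output | Step 3 |
|---|---|---|---|---|
| $1$ | $b_2:=b_2-b_1$ | $(1+z,1),\ (-z,-z),\ (z,z)$ | $\delta_1=1$ | shift $b_2,b_3$ |
| $0$ | $b_2:=b_2+b_3$, $b_1:=b_1-b_3$ | $(z,0),\ (0,0),\ (1,1)$ | none | shift $b_1$ |
| $-1$ | $b_1:=b_1-b_3$ | $(0,-1),\ (0,0),\ (1,1)$ | $\delta_2=0$ | halt |

The minors of order two of $A$ are $-1,1,1$, in agreement with the output. In the second round, $b_1$ gives up its pivot to a shorter row, which the classical scheme does not allow.

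To see why this matters, consider a single column with $b_1=1-z$ and $b_2=1$. If $b_1$ is frozen, then $b_2$ alternates between $1$ and $z$ forever. With the rule of Step 1, one row becomes zero in the second round.

## 5 Complexity Analysis

### 5.1 Worst Case Analysis

Put $d=\max(1,d_{\max}-d_{\min})$. The input is the array of coefficients of $A$. As in [6], operations in $F$ and on indices have unit cost.

**Theorem 2** *Let $A(x)$ be a nonzero $m\times n$ Laurent polynomial matrix over a field. The algorithm computes $r=\operatorname{rank}A$ and $\delta_1(A),\dots,\delta_r(A)$ in $O(d^2mnr)$ time, and in particular in $O(dnr(n+dmr))$ time.*

*Proof* Fix a row. Its length starts at $d$ or less. An elimination does not increase it, by the rule of Step 1, and a shift decreases it. A zero row is never changed. Hence the row is shifted at most $d$ times.

These shifts divide the run into at most $d+1$ periods. Within a period, the eliminations that modify the row occur at strictly increasing pivots, so by (2) there are at most $r$ of them. Summing over the rows, there are at most $md$ shifts and $m(d+1)r$ eliminations. Every round but the last contains a shift, so the algorithm halts. Its output is correct by Theorem 1.

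To find equal pivots, keep one cell per column, holding at most one row with that pivot. Inspect each row at the start and after each change to it. Discard it if it is zero, and list it for Step 3 if it is nonzero without a pivot. Otherwise place it in the cell of its pivot. If that cell is taken, apply (1) and leave the unchanged row in the cell. Step 1 ends when no row awaits inspection, and $\rho$ is then the number of filled cells.

A row has at most $(d+1)n$ coefficients. Each of the $O(dmr)$ eliminations, shifts and inspections therefore takes $O(dn)$ time. □

### 5.2 Tight Matrix and Optimal Minors

The algorithm of [6] also produces optimal minors, optimal matchings and a matrix whose combinatorial relaxation is exact. We recover these by running our loop once more in its classical form, with frozen rows.

A *matching* of a matrix is a set of positions of nonzero entries in distinct rows and columns. Its weight is the sum of the degrees of these entries. Let $\hat\delta_k$ denote the maximum weight of a matching of size $k$.

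**Theorem 3** *For $A$ as in Theorem 2, one can compute in $O(d^2mnr^2)$ time a matrix $\tilde A$ of the form $UA$ with $U$ biproper, and positions $(i_1,j_1),\dots,(i_r,j_r)$, with the following properties. For each $k\le r$, the first $k$ positions form a maximum weight matching of size $k$ of $\tilde A$, and their row set $I_k$ and column set $J_k$ satisfy*

$$\hat\delta_k(\tilde A)=\deg\det\tilde A[I_k,J_k]=\deg\det A[I_k,J_k]=\delta_k(A).$$

*Proof* Find $r$ by Theorem 2. Run the algorithm again, but never modify a row once it is placed in a cell, and halt as soon as $k=r$. Statements (2) and (3) and Theorem 1 still hold, since their proofs do not use lengths. At the start of each round, (3) and Proposition 1(b) give

$$t\ge t_r(A)\ge rd_{\min}-(r-1)d_{\max}\ge d_{\max}-rd.$$

So there are at most $rd+1$ rounds, each with at most $mr$ eliminations and $m$ shifts. All lengths stay at most $d$, which gives the time bound.

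Let $i_l$ be the $l$th row placed in a cell, and let $j_l$ be its pivot. For a placed row $i$, let $\tau_i$ be the value of $t$ when it was placed. For every other row, let $\tau_i$ be the current $t$. By Theorem 1, $\tau_{i_l}=t_l(A)$ once row $i_l$ is placed.

Put $\tilde A=\operatorname{diag}(x^{\tau_1},\dots,x^{\tau_m})B$. Initially $\tilde A=A$, and Step 3 leaves $\tilde A$ unchanged. An elimination adds $cx^{t-\tau_h}$ times a placed row $h$ of $\tilde A$ to an unplaced row, where $c\in F$ and $t\le\tau_h$. Thus $\tilde A=UA$ with $U$ biproper. Rows in $I_k$ receive multiples only of other rows in $I_k$, so $\det\tilde A[I_k,J_k]=\det A[I_k,J_k]$.

At the end, $\tau_{i_1},\dots,\tau_{i_k}$ are the $k$ largest of the $\tau_i$, and their sum is $\delta_k(A)$. Since $\deg\tilde A_{ij}\le\tau_i$, with equality at each $(i_l,j_l)$, the first $k$ positions form a maximum weight matching of size $k$, of weight $\delta_k(A)$. Finally, $B^*[I_k,J_k]$ is triangular with nonzero diagonal once its rows are sorted by pivot. Hence $\deg\det\tilde A[I_k,J_k]=\delta_k(A)$. □

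## 6 Conclusion

The entire sequence of maximum degrees of minors of a Laurent polynomial matrix can be computed with $O(d^2mnr)$ field and index operations, using only constant row operations and shifts. For fixed $d$ this is $O(mnr)$, the order of Gaussian elimination on one constant matrix, compared with $O(nr(n+mr))$ in [6]. The tight matrix and nested optimal minors take $O(d^2mnr^2)$ operations, which is still within the bound of [6].
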